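# For Loss Minimizers, Calibration and Multiaccuracy Yield Multicalibration on All Small Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration asks that a predictor be calibrated on every group in a collection. Błasiok, Gopalan, Hu, Kalai and Nakkiran showed that it follows from loss minimization over neural networks of most sizes, and asked whether a tractable class can do the same.

We determine what such a guarantee entails, for arbitrary hypothesis classes. Suppose that, for every labeling, loss minimization gives a predictor that is calibrated overall and unbiased on each group, up to error $\gamma$. We prove that it then gives multicalibration on every Boolean formula of the groups with up to nearly $1/\gamma$ leaves. This range is optimal up to logarithmic factors. Up to polynomial factors, the groups protected in this way are exactly those approximated by small monotone branching programs. With two jointly predicted labels the answer becomes general branching programs, and with many labels it becomes circuits. As a consequence, under standard cryptographic assumptions, no class with this guarantee admits efficient loss minimization, even with membership queries.

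## 1 Introduction

A binary prediction task consists of a distribution $\mu$ on a domain $\mathcal X$ and a *labeling* $p:\mathcal X\to[0,1]$. An example is a point $x\sim\mu$ with a label $y\in\{0,1\}$ of mean $p(x)$. The usual way to obtain a predictor $f:\mathcal X\to[0,1]$ is to fix a class and minimize a loss over it. Multigroup fairness asks instead that the residual $y-f(x)$ show no systematic pattern on any *group* $h:\mathcal X\to\{0,1\}$ in a given collection.

**Definition 1.1** (Hébert-Johnson et al., 2018; Gopalan et al., 2022b, 2023). A predictor $f$ is *$(\mathcal H,\gamma)$-multicalibrated*, or $(\mathcal H,\gamma)$-MC, if
$$\big|\mathbb E[h(x)\,\omega(f(x))\,(y-f(x))]\big|\le\gamma \tag{1}$$
for every $h\in\mathcal H$ and every $1$-Lipschitz $\omega:[0,1]\to[-1,1]$. It is *calibrated and multiaccurate*, or $(\mathcal H,\gamma)$-CMA, if (1) holds in the following two cases:

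- $h\equiv1$ and $\omega$ is any such function (calibration);
- $h\in\mathcal H$ and $\omega\equiv1$ (multiaccuracy).

For a single predictor, CMA is a weaker guarantee than multicalibration, and neither extends to combinations of groups. If $y=x_1\oplus x_2$ for uniform bits, the constant $1/2$ is perfectly multicalibrated on $x_1$ and $x_2$, yet it is biased on $x_1\wedge x_2$. Kearns et al. (2018) call this kind of failure fairness gerrymandering.

### 1.1 Loss Minimization and Multigroup Fairness

Błasiok et al. (2024), whom we cite as BGHKN, proved that squared loss minimization over neural networks yields multicalibration at all but a bounded number of *unlucky* sizes. Their argument applies to any sequence of classes that is closed under post-processing by the auditors. They asked whether a class with this property can admit efficient loss minimization, or whether a no-free-lunch theorem rules this out.

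Neural networks can compute far more than multicalibration appears to need. To learn whether a weaker class could replace them, one has to answer a more basic question.

**Question 1: If loss minimization over some class guarantees fairness for the groups $\mathcal G$, what else must it guarantee?**

Earlier work leaves room for the answer "very little":

- Constant predictors give calibration. Logistic regression gives multiaccuracy on $\mathcal G$ (Gopalan et al., 2023). Neither protects intersections of groups.
- Boosting achieves multicalibration in time polynomial in $|\mathcal G|$ and $1/\gamma$ (Hébert-Johnson et al., 2018). In the example above it stops at the constant $1/2$.
- In BGHKN, the protected groups are the ones under which the classes are assumed to be closed.

### 1.2 Our Contribution: Multicalibration from Calibration and Multiaccuracy

We show that a loss minimizer that guarantees CMA also guarantees multicalibration, and on a much larger collection of groups.

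Fix $\mu$, a collection $\mathcal G$ of groups, and $\gamma\in(0,1/2]$. Up to an additive constant, the squared loss is $L_p(f)=\mathbb E_\mu[(f-p)^2]$. A member of a class is *$\varepsilon$-loss-optimal* if its loss is within $\varepsilon$ of the infimum over the class.

**Definition 1.2.** A *hierarchy* is a sequence $\emptyset\ne\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ of classes of predictors. It *yields $(\mathcal G,\gamma)$-CMA with $U$ unlucky sizes* if, for every labeling $p$ and all but at most $U$ values of $n$, some $\gamma^2$-loss-optimal $f\in\mathcal F_n$ is $(\mathcal G,\gamma)$-CMA.

The classes are arbitrary and may depend on $\mu$, $\mathcal G$ and $\gamma$. The unlucky sizes may depend on $p$. Only one near-minimizer needs to be CMA, so any tie-breaking rule is allowed. A single class is the case $\mathcal F_0=\mathcal F_1=\cdots$ with $U=0$. By BGHKN, neural networks satisfy the definition with $U=\mathrm{poly}(k,1/\gamma)$ when the groups are computed by $k$-node networks.

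**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Suppose a hierarchy yields $(\mathcal G,\gamma)$-CMA with $U$ unlucky sizes. Let $\mathcal H_s$ consist of all AND/OR/NOT formulas over $\mathcal G$ with at most $s$ leaves, and let*
$$\beta=C\big(s\gamma\log^4(1/\gamma)\big)^{1/7}.$$
*Then for every labeling and all but at most $U/\gamma^2$ values of $n$, every $(\beta^2/4)$-loss-optimal $f\in\mathcal F_n$ is $(\mathcal H_s,\beta)$-MC.*

The conclusion concerns the same classes and the same loss as the hypothesis, with no post-processing. The bound does not depend on $|\mathcal G|$. It covers intersections, decision trees and parities of the groups.

**A Generalization.** Theorem 1.3 is a special case of a result about the following model. A *literal* is a group in $\mathcal G$, the complement of one, or a constant $0$ or $1$.

**Definition 1.4.** A *monotone program* of width $w$ and length $T$ is a sequence of $T$ steps acting on the states $0,\dots,w-1$.

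- An *up step* has a literal $g$ and a set $S\subseteq\{0,\dots,w-2\}$. It adds $1$ to the state if $g(x)=1$ and the state is in $S$.
- A *down step* has $S\subseteq\{1,\dots,w-1\}$ and subtracts $1$ under the same condition.

We write $P_x(j)$ for the final state of the program $P$ on input $x$ and initial state $j$. The program *computes* $h$ if $P_x(0)=h(x)$ for all $x$. For $T\ge w\ge2$, let $\mathcal P_{T,w}$ be the set of groups computed with length at most $T$ and width at most $w$.

Up to a factor of $4w$ in length, these are the oblivious branching programs whose transitions preserve the order of the states (Lemma 2.1). A group may be read many times, and the computed function need not be monotone.

**Theorem 1.5.** *There is an absolute constant $C$ such that the conclusion of Theorem 1.3 holds with $\mathcal P_{T,w}$ in place of $\mathcal H_s$ whenever*
$$\beta^7\ge C\,Tw^2\gamma\log(1/\gamma).$$

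Appendix B extends both theorems to other proper losses, including cross-entropy with bounded logits.

**Proof Sketch.** Take any $f$ in the class and use it as the labeling, so that the optimal loss is zero. Now deform the labeling slowly. The rate at which the optimal loss grows is governed by the correlation between the minimizer's residual and the direction of the deformation. CMA controls this correlation for two deformations: mixing in a small multiple of a group, and applying an increasing function to the values. Hence the class is approximately closed under both.

Together these two operations can compute. Mixing in a group appends a low-order bit to the prediction. An increasing function then acts on that bit and removes the approximation error. This simulates one step of a monotone program, and because errors are removed at every step, the probability of failure grows only linearly with the length.

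Finally, suppose $f$ is miscalibrated on a group $h$. We keep $f$ in the high-order digits, compute $h$ in the low-order digits, and use the result to correct $f$. This lowers the loss inside a slightly larger class, which can happen at only a few sizes.

### 1.3 Tightness

The range $s=\tilde O(1/\gamma)$ in Theorem 1.3 is optimal up to logarithmic factors (Proposition 4.1). Moreover, monotone programs are the complete answer to Question 1.

**Theorem 1.6** (Informal statement of Theorem 4.3). *Up to polynomial factors, a group is protected by every loss minimizer that guarantees CMA on $\mathcal G$ if and only if a small monotone program over $\mathcal G$ approximates it.*

Monotonicity appears because predictions lie on a line. If two labels are predicted and calibrated jointly, the corresponding model is the general branching program. With polynomially many labels it is the Boolean circuit (Appendix A).

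### 1.4 Regularization and No Free Lunch

Theorem 1.5 has a counterpart for arbitrary regularizers, in which the coefficient of the regularizer is increased (Theorem 3.6). In both settings, the original procedure must learn every small formula (Theorem 5.1). This answers the question of BGHKN without assuming closure under post-processing.

**Theorem 1.7** (Informal statement of Theorem 5.2). *Assume that pseudorandom functions with polynomial-size formulas exist. If a hierarchy or a regularizer yields CMA on the $d$ input bits under the uniform distribution, then its objective cannot be minimized within $1/5$ in time $\mathrm{poly}(d,1/\gamma)$, even with membership queries.*

### 1.5 Related Work

The closest works are BGHKN and Błasiok et al. (2023). The latter shows that a given predictor is nearly calibrated exactly when Lipschitz post-processing cannot improve its loss by much. Both papers derive guarantees from closure properties of a class. We derive closure from a guarantee, and then obtain a stronger guarantee. The last step uses the counting argument of BGHKN.

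Calibrated multiaccuracy was introduced by Gopalan et al. (2023). Casacuberta et al. (2025, 2026) study the implications and separations among such notions for individual predictors. Jin et al. (2025), Haimovich et al. (2026), and Globus-Harris and Livni Navon (2026) obtain multicalibration by regression on features that include an earlier predictor. Their classes depend on the labels, so they fall outside Definition 1.2.

Gopalan et al. (2022a) construct multicalibrated predictors as general branching programs, following Mansour and McAllester (2002). Monotone branching programs come from pseudorandomness (Meka and Zuckerman, 2013; Doron et al., 2021). That planar programs of this kind can evaluate formulas is known (Barrington et al., 1998; Allender et al., 2009). We include a proof for its parameters.

Lemma 3.1 is a discrete, approximate form of the flow-invariance argument of Bony (1969) and Brezis (1970). The idea that a few non-commuting operations generate many others is familiar from control theory and from Barrington's theorem (1989).

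### 1.6 Paper Organization

Section 2 collects facts about monotone programs. Section 3 proves Theorems 1.3 and 1.5 and treats regularization. Section 4 proves tightness, and Section 5 proves the no-free-lunch theorem. Section 6 discusses limitations.

## 2 Preliminaries

All functions are measurable. Norms and inner products are those of $L^2(\mu)$, so $L_p(f)=\|p-f\|^2$. Logarithms are base 2, constants in $O(\cdot)$ are absolute, and $\mathrm{clip}$ is the projection onto $[0,1]$. We abbreviate $(\mathcal G,\gamma)$-CMA to $\gamma$-CMA and put
$$\delta=\gamma\log(1/\gamma),\qquad M=\lceil1/\gamma\rceil.$$
For $\Phi:\mathcal X\times[0,1]\to[0,1]$, we write $\Phi f$ for the predictor $x\mapsto\Phi(x,f(x))$.

**Lemma 2.1.** *Let $\sigma$ be a nondecreasing map on the states that moves each state by at most $\rho$, and let $g$ be a literal. Some program of length at most $2\rho$ applies $\sigma$ when $g(x)=1$ and does nothing otherwise.*

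*Proof.* We may assume $\rho$ is an integer. Put a pebble on each state $j$, with destination $\sigma(j)$. For $\rho$ rounds, move down by one every pebble that is above its destination. Then, for $\rho$ rounds, move up by one every pebble that is below its destination.

We claim that the pebbles stay in order and that pebbles on a common state have a common destination. If this holds before a round, the round is a step, so it preserves order. Suppose pebble $b$ moves down onto a resting pebble $a$ at state $u$. Then $u\le\sigma(a)\le\sigma(b)\le u$, so the destinations agree. Upward moves are symmetric. Condition every step on $g$. ∎

**Lemma 2.2.** *(i) If $h\in\mathcal P_{T,w}$, then $1-h\in\mathcal P_{3T,w}$. (ii) $\mathcal H_s\subseteq\mathcal P_{3sw,\,w}$ for $w=2+\lfloor\log s\rfloor$.*

*Proof.* (i) Raise the state to $w-1$ and run the mirror image of the program, which ends at $w-1-h(x)$. Then subtract $w-2$.

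(ii) Make the gates binary and push negations to the leaves. A leaf takes one up step. At a gate, let $Q_1$ compute the larger subformula and $Q_2$ the smaller. By induction $Q_2$ needs width at most $w-1$.

For AND, run $Q_1$, run $Q_2$ shifted to the states $1,\dots,w-1$, and subtract one from states $1$ and $2$. For OR, run $Q_1$, raise state $1$ to $w-1$, run $Q_2$ on the states $0,\dots,w-2$, and lower state $w-1$ to $1$. Each of the at most $s-1$ gates adds at most $2w$ steps. ∎

## 3 Multicalibration from Calibration and Multiaccuracy

A *move* is a map $\Phi$ of one of two kinds:

- a *mix* $\Phi(x,v)=(1-a)v+a\,g(x)$, where $g$ is a literal and $0<a\le1/2$;
- a *warp* $\Phi(x,v)=\phi(v)$, where $\phi:[0,1]\to[0,1]$ is nondecreasing and $6$-Lipschitz.

Given a predictor $f$ and a move $\Phi$, define the labelings
$$p_i=\Big(1-\frac iM\Big)f+\frac iM\,\Phi f,\qquad i=0,\dots,M. \tag{2}$$

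**Lemma 3.1** (Tracking a moving labeling). *If $i<M$ and a predictor $u$ is $\gamma'$-CMA for the labeling $p_i$, then*
$$\|p_{i+1}-u\|^2\le\Big(1+\frac{10}M\Big)\|p_i-u\|^2+\frac{10\gamma'}{M-i}+\frac1{M^2}.$$

*Proof.* Let $t=i/M$. We find a function $c(x,v)$ such that

- (a) $c(x,p_i(x))=\Phi f(x)-f(x)$;
- (b) $(v-v')(c(x,v)-c(x,v'))\le5(v-v')^2$ for all $v,v'\in[0,1]$;
- (c) $|\langle c(\cdot,u),p_i-u\rangle|\le5\gamma'/(1-t)$.

For a mix, take $c(x,v)=\frac a{1-ta}(g(x)-v)$. Property (a) holds because $g-p_i=(1-ta)(g-f)$, and (b) holds because $c$ decreases in $v$. The coefficient $a/(1-ta)$ is at most $1$. The function $g(x)-v$ equals $-v$ or $1-v$, plus or minus at most one member of $\mathcal G$. So (c) holds with the bound $2\gamma'$.

For a warp, the map $\phi_t(v)=(1-t)v+t\phi(v)$ is continuous and strictly increasing. Define $c(\phi_t(v))=\phi(v)-v$, and extend $c$ continuously by constants to $[0,1]$. This gives (a) and $|c|\le1$. A difference quotient $\rho\in[0,6]$ of $\phi$ corresponds to the difference quotient
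$$\frac{\rho-1}{1-t+t\rho}\in\Big[-\frac1{1-t},\,5\Big]$$
of $c$. This gives (b). It also shows that $(1-t)c/5$ is an admissible weight in (1), which gives (c).

By (a),
$$\|p_{i+1}-u\|^2\le\|p_i-u\|^2+\frac2M\langle p_i-u,\,c(\cdot,p_i)\rangle+\frac1{M^2}.$$
By (b) and (c), the inner product is at most $5\|p_i-u\|^2+5\gamma'/(1-t)$. ∎

**Lemma 3.2** (Closure under moves). *Suppose a hierarchy yields $\gamma$-CMA with $U$ unlucky sizes. For every $f\in\mathcal F_n$ and every move $\Phi$, some $f'\in\mathcal F_{n+MU}$ satisfies $\|f'-\Phi f\|^2=O(\delta)$.*

*Proof.* Some size $n'\in\{n,\dots,n+MU\}$ is lucky for all of $p_0,\dots,p_{M-1}$. Let $V_i=\inf_{u\in\mathcal F_{n'}}\|p_i-u\|^2$. Then $V_0=0$, because $p_0=f\in\mathcal F_{n'}$. Apply Lemma 3.1 to a predictor that is $\gamma^2$-loss-optimal and $\gamma$-CMA for $p_i$:
$$V_{i+1}\le\Big(1+\frac{10}M\Big)(V_i+\gamma^2)+\frac{10\gamma}{M-i}+\frac1{M^2}.$$
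Therefore
$$V_M\le e^{10}\Big(M\gamma^2+10\gamma\sum_{j=1}^M\frac1j+\frac1M\Big)=O(\delta).\qquad∎$$

An *execution* of moves $\Phi_1,\dots,\Phi_m$ from $f$ is any sequence of predictors $f=f_0,f_1,\dots,f_m$. Its *errors* are $e_k=f_k-\Phi_kf_{k-1}$, and its *total error* is $E=\sum_k\|e_k\|^2$. A general sequence of moves can amplify errors exponentially. The moves in the next lemma correct them.

**Lemma 3.3** (Moves simulate programs). *Let $P$ be a monotone program of length $T\ge1$ on the states $0,\dots,N$, where $N\ge1$. There are $2T$ moves such that every execution from any predictor $f$ satisfies*
$$\frac{P_x(\lfloor Nf(x)\rfloor)}N\ \le\ f_{2T}(x)-e_{2T}(x)\ \le\ \frac{P_x(\lceil Nf(x)\rceil)}N$$
*and $|e_{2T}(x)|\le1/N$, for all $x$ outside a set of measure at most $576N^2E$.*

*Proof.* Let $a=1/(2N+1)$ and $\tau=a/8$. We represent state $j$ by the value $j/N$, and we simulate each step by a mix followed by a warp.

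Let the step have literal $g$. Put $b=g(x)$ for an up step and $b=1-g(x)$ for a down step. The mix $v\mapsto(1-a)v+ab$ sends $j/N$ to $(2j+b)a$.

Let $\pi(2j+b)$ be the state after the step. For an up step, $\pi(2j)=j$ and $\pi(2j+1)\in\{j,j+1\}$. For a down step, $\pi(2j+1)=j$ and $\pi(2j)\in\{j-1,j\}$. In both cases $\pi$ is nondecreasing, with increments $0$ or $1$.

Let $\phi$ equal $\pi(k)/N$ within distance $2\tau=a/4$ of each point $ka$, and interpolate linearly. Its slope lies between $0$ and $2/(Na)\le6$, so it is a warp.

Call $x$ *good* if $|e_k(x)|\le\tau$ for all $k$. By Markov's inequality, the other points have measure at most $E/\tau^2\le576N^2E$.

Fix a good $x$, and suppose its value before a step is at most $j/N+\tau$. After the mix and its error, the value is at most $(2j+b)a+2\tau$. After the warp it is at most $\pi(2j+b)/N$, and the next error adds at most $\tau$. The same holds for lower bounds. The lemma follows by induction, starting from $\lfloor Nf(x)\rfloor/N\le f(x)\le\lceil Nf(x)\rceil/N$. ∎

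Next we show that a violation of multicalibration can be repaired by moves alone.

**Lemma 3.4** (Loss reduction by moves). *Let $0<\beta\le1$, and suppose $f$ is not $(\mathcal P_{T,w},\beta)$-MC for $p$. There are $O(T/\beta)$ moves such that every execution from $f$ with total error $E$ ends at a predictor $f'$ with*
$$L_p(f')\le L_p(f)-\tfrac78\beta^2+O(w^2E/\beta^4).$$

*Proof.* Choose $h\in\mathcal P_{T,w}$ and a weight $\omega$ with $\langle h\,\omega(f),p-f\rangle>\beta$. Let
$$\Psi(x,v)=\mathrm{clip}\big(v+\beta h(x)\omega(v)\big).$$
Clipping does not increase the distance to $p$. Expanding the square therefore gives the usual bound
$$L_p(\Psi f)\le L_p(f)-\beta^2. \tag{3}$$
We build a monotone program that approximates $\Psi$.

Let $B=\lceil112/\beta^2\rceil$ and $N=(B+1)w-1$. Write each state as $iw+o$, with *block* $i\in\{0,\dots,B\}$ and *offset* $o\in\{0,\dots,w-1\}$. Every state $j$ in block $i$ satisfies
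$$|j/N-i/B|\le1/B. \tag{4}$$

The function $\eta(v)=\mathrm{clip}(v+\beta\omega(v))$ is nondecreasing and $2$-Lipschitz. Hence $\sigma(i)=\lfloor B\eta(i/B)\rfloor$ is a nondecreasing map on blocks, and it moves each block by at most $\beta B+1$. By Lemma 2.1, $\sigma$ is a composition of $O(1/\beta)$ steps on blocks.

The program first sends every state to offset $0$ of its block. It then performs each block step conditionally on $h(x)=1$, as follows.

- *Up step with set $S$.* Run the program for $h$ on the offsets of all blocks simultaneously, so that the offset becomes $h(x)$. Send $iw+o$ to $(i+1)w$ if $o\ge1$ and $i\in S$, and to $iw$ otherwise.
- *Down step with set $S$.* Run the program for $1-h$ on the offsets. Send $iw+o$ to $(i-1)w$ if $o=0$ and $i\in S$, and to $iw$ otherwise.

Each of these maps is nondecreasing and moves states by at most $w$, so Lemma 2.1 implements it in $2w\le2T$ steps. The resulting program $P$ has length $O(T/\beta)$. For $j$ in block $i$, we have $P_x(j)=\sigma(i)w$ if $h(x)=1$, and $P_x(j)=iw$ otherwise.

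If $|v-j/N|\le1/N$, then $|v-i/B|\le2/B$ by (4). Using (4) again, the definition of $\sigma$, and the Lipschitz bound on $\eta$, we get
$$|P_x(j)/N-\Psi(x,v)|\le\frac1B+\frac1B+\frac4B.$$
Take the moves that Lemma 3.3 gives for $P$. Then $|f'-\Psi f|\le7/B$ outside a set of measure $576N^2E$. The pointwise loss is $2$-Lipschitz, so
$$L_p(f')\le L_p(\Psi f)+14/B+1152N^2E.$$
Since $14/B\le\beta^2/8$ and $N=O(w/\beta^2)$, the lemma follows from (3). ∎

*Proof of Theorem 1.5.* We may assume $\beta\le1$. Let $m=O(T/\beta)$ bound the number of moves in Lemma 3.4, and let $k=mMU$. Fix a labeling $p$, and let $\mathrm{OPT}_n=\inf_{f\in\mathcal F_n}L_p(f)$. This sequence is nonincreasing and lies in $[0,1]$, so $\sum_n(\mathrm{OPT}_n-\mathrm{OPT}_{n+k})\le k$. As in BGHKN, it follows that
$$\mathrm{OPT}_n\le\mathrm{OPT}_{n+k}+\beta^2/4 \tag{5}$$
for all but $4k/\beta^2=O(TU/(\beta^3\gamma))$ values of $n$. The assumption on $\beta$ gives $T/\beta^3\le1/(C\gamma)$. So for large $C$ there are at most $U/\gamma^2$ exceptions.

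Suppose (5) holds, and some $(\beta^2/4)$-loss-optimal $f\in\mathcal F_n$ is not $(\mathcal P_{T,w},\beta)$-MC. Apply Lemma 3.2 successively to the moves from Lemma 3.4. This gives an execution that ends at some $f'\in\mathcal F_{n+k}$ and has $E=O(T\delta/\beta)$. Then
$$w^2E/\beta^4=O(Tw^2\delta/\beta^5)=O(\beta^2/C).$$
For large $C$ we obtain $L_p(f')\le L_p(f)-\frac34\beta^2\le\mathrm{OPT}_n-\beta^2/2$, which contradicts (5). ∎

*Proof of Theorem 1.3.* The claim is trivial unless $s\le1/\gamma$. In that case Lemma 2.2 gives $\mathcal H_s\subseteq\mathcal P_{T,w}$ with $Tw^2=O(s\log^3(1/\gamma))$. Apply Theorem 1.5. ∎

### 3.1 Regularization

A *regularizer* is any function $R$ from predictors to $[0,\infty]$, normalized so that $\inf R=0$. It need not be convex, continuous or computable. We say that $R$ *yields $\gamma$-CMA* if, for every labeling $p$, some $\gamma$-CMA predictor minimizes $L_p+R$ within $\gamma^2$.

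The proof of Lemma 3.2 does not apply directly, since it would multiply the penalty by a constant at every move. We avoid this by letting the weight of the loss decrease along the path.

**Lemma 3.5.** *Suppose $R$ yields $\gamma$-CMA, and let $\kappa=e^{-10}/2$. For every $f$ with $R(f)<\infty$ and every move $\Phi$, some $f'$ satisfies*
$$R(f')+\kappa\|f'-\Phi f\|^2\le R(f)+O(\delta).$$

*Proof.* With $p_i$ as in (2), define
$$\kappa_i=\tfrac12(1+10/M)^{-i},\qquad J_i(u)=R(u)+\kappa_i\|p_i-u\|^2,\qquad V_i=\inf_uJ_i(u).$$
Then $V_0\le R(f)$ and $\kappa_M\ge\kappa$.

Fix $i<M$, and choose $z$ with $J_i(z)\le V_i+\gamma^2$. Consider the labeling $p=\kappa_ip_i+(1-\kappa_i)z$. Up to a term independent of $u$,
$$L_p(u)+R(u)=J_i(u)+(1-\kappa_i)\|u-z\|^2.$$
Let $u$ be a $\gamma^2$-minimizer of this objective that is $\gamma$-CMA for $p$. Comparing $u$ with $z$ gives
$$J_i(u)+(1-\kappa_i)\|u-z\|^2\le V_i+2\gamma^2.$$
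Hence $J_i(u)\le V_i+2\gamma^2$ and $\|u-z\|\le2\gamma$. Since
$$\kappa_i(p_i-u)=(p-u)-(1-\kappa_i)(z-u),$$
the predictor $u$ is $(3\gamma/\kappa_i)$-CMA for $p_i$. Multiplying the inequality of Lemma 3.1 by $\kappa_{i+1}$ and adding $R(u)$ gives
$$V_{i+1}\le J_{i+1}(u)\le V_i+2\gamma^2+\frac{30\gamma}{M-i}+\frac1{M^2}.$$
Summing over $i$ yields $V_M\le R(f)+O(\delta)$. ∎

By telescoping, any $m$ moves have an execution from $f$ whose last predictor $f'$ satisfies
$$R(f')+\kappa E\le R(f)+O(m\delta). \tag{6}$$

**Theorem 3.6.** *There are absolute constants $C_0,C$ with the following property. Suppose $R$ yields $\gamma$-CMA, and let $\beta^9\ge C\,Tw^2\delta$ and $\lambda=C_0w^2/\beta^6$. Then for every labeling $p$, every predictor that minimizes $L_p+\lambda R$ within $\beta^2/4$ is $(\mathcal P_{T,w},\beta)$-MC.*

*Proof.* Assume $\beta\le1$, and let $f$ be such a predictor. The infimum of the objective is at most $1$, so $R(f)\le2/\lambda$. If $f$ is not MC, apply (6) to the moves of Lemma 3.4. Then $E=O(1/\lambda+T\delta/\beta)$, and so
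$$w^2E/\beta^4=O(\beta^2/C_0+\beta^2/C),\qquad \lambda\big(R(f')-R(f)\big)\le O(C_0\beta^2/C).$$
Choose $C_0$ large, and then $C$ large. The objective at $f'$ is then smaller than at $f$ by at least $\beta^2/2$, a contradiction. ∎

## 4 Tightness

We first show that the range of formula sizes cannot be improved by more than logarithmic factors.

**Proposition 4.1.** *For every $s$, there are $\mu$, $\mathcal G$ and a single class that yields $\frac1{2s}$-CMA, such that for some labeling the loss minimizer has multiaccuracy error $1/4$ on a union of $s$ groups.*

*Proof.* Let $\mu$ be uniform on $2s$ points, let $\mathcal G$ consist of the singletons, and take the class of constant predictors. The minimizer $\mathbb E[p]$ is calibrated, and its error on a singleton is at most $1/(2s)$. If $h$ is a union of $s$ singletons and $p=h$, the minimizer is $1/2$, and $\langle h,p-1/2\rangle=1/4$. ∎

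To show that nothing beyond monotone programs is forced, we use them as the hypothesis class. Let $N=\lceil3/\gamma\rceil$. Let $\mathcal M_n$ consist of the predictors $x\mapsto P_x(0)/N$, where $P$ is a monotone program of length at most $n$ on the states $0,\dots,N$.

**Lemma 4.2.** *For every labeling and all but at most $N^2$ values of $n$, every $N^{-2}$-loss-optimal $f\in\mathcal M_n$ satisfies (1) for all $h\in\mathcal G\cup\{1\}$ and all $\omega:[0,1]\to[-1,1]$, Lipschitz or not.*

*Proof.* Suppose (1) fails for $h$, and let $b_j=\mathbb E[h\cdot\mathbf 1(f=j/N)\cdot(p-f)]$. Then $\sum_j|b_j|>\gamma$. Assume the positive terms sum to more than $\gamma/2$; the other case is symmetric.

The set $S=\{j:b_j>0\}$ does not contain $N$. Appending the up step with literal $h$ and set $S$ lowers the loss by more than $\gamma/N-1/N^2\ge2/N^2$. Thus $\mathrm{OPT}_n-\mathrm{OPT}_{n+1}>N^{-2}$, which can hold for at most $N^2$ values of $n$. ∎

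**Theorem 4.3.** *For a sequence $(\mu_d,\mathcal G_d,h_d)_{d\ge1}$ of distributions, collections and groups, the following are equivalent.*

1. *For every $\varepsilon>0$, monotone programs over $\mathcal G_d$ of length and width $\mathrm{poly}(d)$ compute groups that agree with $h_d$ outside a set of measure at most $\varepsilon$.*
2. *For every $\beta>0$ there is a polynomial $q=q(d)\ge2$ with the following property. If a hierarchy yields $(\mathcal G_d,1/q)$-CMA with $U$ unlucky sizes, then for every labeling and all but at most $q^2U$ sizes, every $(1/q)$-loss-optimal predictor is $(\{h_d,1-h_d\},\beta)$-MC.*

*Proof.* Assume 1, and take programs for $\varepsilon=\beta/2$. By Lemma 2.2 their complements are also small. Apply Theorem 1.5 with error $\beta/2$ and a sufficiently large polynomial $q$. Replacing the computed group by $h_d$ changes the left side of (1) by at most $\beta/2$. This proves 2.

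Assume 2, and take $\beta=\varepsilon/4$. By Lemma 4.2 with $\gamma=1/q$, the hierarchy $(\mathcal M_n)$ satisfies the hypothesis with $U=N^2$. For the labeling $p=h_d$, we obtain $n\le q^2N^2$ and $f\in\mathcal M_n$ with
$$\mathbb E|h_d-f|=\langle h_d,\,h_d-f\rangle-\langle1-h_d,\,h_d-f\rangle\le2\beta.$$
So $\mathbf 1(f\ge1/2)$ differs from $h_d$ with probability at most $4\beta=\varepsilon$. Thresholding is nondecreasing, so by Lemma 2.1 it adds at most $2N$ steps. This proves 1. ∎

The hierarchy $(\mathcal M_n)$ gives multicalibration with arbitrary weights. Hence the characterization is unchanged if the hypothesis in 2 is strengthened from CMA to that guarantee.

## 5 No Free Lunch

The simulation also shows directly that loss minimization must learn every small program, with an error that is linear in its length.

**Theorem 5.1.** *Let $h\in\mathcal P_{T,w}$.*

1. *If a hierarchy yields $\gamma$-CMA with $U$ unlucky sizes, then $\inf_{f\in\mathcal F_n}L_h(f)=O(Tw^2\delta)$ for every $n\ge20TU/\gamma$.*
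2. *If $R$ yields $\gamma$-CMA, then $\inf_f\big(L_h(f)+R(f)\big)=O(Tw^2\delta)$.*

*Proof.* Let $N=w-1$. Let $P$ send every state to $0$, compute $h$, and send every nonzero state to $N$. By Lemma 2.1 it has length at most $5T$, and $P_x(j)=Nh(x)$ for every $j$. By Lemma 3.3, any execution of the corresponding moves ends at a predictor $f'$ with
$$\|f'-h\|^2\le(1+576N^2)E.$$

For 1, start at any $f\in\mathcal F_0$ and apply Lemma 3.2 at most $10T$ times. Then $E=O(T\delta)$, and the size reached is at most $10TMU\le20TU/\gamma$.

For 2, start at any $f$ with $R(f)\le\delta$. By (6), both $E$ and $R(f')$ are $O(T\delta)$. ∎

We now assume that there is a pseudorandom function family $\{0,1\}^d\to\{0,1\}$ whose members have formulas of size $\mathrm{poly}(d)$. Pseudorandomness means that no polynomial-time algorithm with oracle access distinguishes a random member from a uniformly random function with non-negligible advantage. Naor and Reingold (2004) construct such families in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$, under either the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers.

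**Theorem 5.2.** *Make this assumption. Let $\mu$ be uniform on $\{0,1\}^d$ and let $\mathcal G=\{x_1,\dots,x_d\}$. For each $d$ and $\gamma$, fix a hierarchy that yields $\gamma$-CMA with $\mathrm{poly}(d,1/\gamma)$ unlucky sizes. Then no algorithm running in time $\mathrm{poly}(d,n,1/\gamma)$, given oracle access to an arbitrary Boolean labeling $p$, outputs with probability $2/3$ a circuit $f$ satisfying*
$$L_p(f)\le\inf_{u\in\mathcal F_n}L_p(u)+1/5.$$
*The circuit need not belong to $\mathcal F_n$. The same holds for regularizers that yield $\gamma$-CMA, with the benchmark $\inf(L_p+R)$ and time $\mathrm{poly}(d,1/\gamma)$.*

*Proof.* We use the standard reduction from learning to distinguishing (Valiant, 1984). By Lemma 2.2 and Theorem 5.1, we can choose $1/\gamma$ and $n$ polynomial in $d$ so that the benchmark is at most $0.01$ for every member of the pseudorandom family.

Run the algorithm on the oracle. Measure the squared error of its output on $d$ fresh uniform points, and accept if the average is at most $0.23$. For a member of the family, the output has loss at most $0.21$ with probability $2/3$, so we accept with probability at least $2/3-o(1)$.

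For a random function, with probability $1-o(1)$ the fresh points are distinct and were not queried. Their labels are then independent fair bits, on which any prediction has expected squared error at least $1/4$. So we accept with probability $o(1)$, which contradicts pseudorandomness. ∎

The constant $1/5$ can be replaced by any number below $1/4$, and the predictor $1/2$ achieves $1/4$.

**Implicit regularization.** Theorem 5.1 also has an unconditional consequence. Let $\gamma$ be a small enough absolute constant. Consider an algorithm that always outputs a $\gamma$-CMA predictor and that returns $1/2$ on the labeling $x_1\oplus x_2$, as boosting does. Then there is no regularizer $R$ for which its output always minimizes $L_p+R$ within $\gamma^2$. Such an $R$ would yield $\gamma$-CMA, so the output on this labeling would have loss $O(\delta)<1/4$.

## 6 Discussion

Our results concern guarantees that hold for every labeling of a fixed input distribution. They do not apply to a class that is calibrated only on a restricted family of tasks. They also concern the minimizer of a proper loss itself, and not procedures that transform a minimizer or optimize a different kind of objective.

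Within this setting, a class that guarantees the weakest common combination of calibration and group fairness must already approximate all small formulas. So a substantial part of the expressive power used by BGHKN is necessary.

**Future work.** The range of formula sizes is nearly optimal, but we do not expect the exponent $1/7$ to be, and our constants are large. We do not know whether Theorem 3.6 holds with $\lambda=1$, or whether Appendix B extends to unbounded logits.

**Risks.** Theorem 1.3 does not justify skipping an intersectional audit. Its hypothesis is a property of a learning procedure across all labelings. A trained model that passes calibration and multiaccuracy tests on one dataset may still be badly biased on an intersection of groups.

## Appendix A: Several Labels

Let there be $r\ge2$ binary labels. Labelings and predictors now take values in $[0,1]^r$, and $L_p(f)=\mathbb E\|p-f\|_2^2$. Condition (1) becomes
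$$\big|\mathbb E[h(x)\,\omega(f_i(x),f_j(x))\,(y_i-f_i(x))]\big|\le\gamma$$
for all $i\ne j$ and all $1$-Lipschitz $\omega:[0,1]^2\to[-1,1]$. MC and CMA are defined from it as before.

An *$r$-register program* keeps $r$ states, all initially $0$. Each step acts on one register as in Definition 1.4. It is conditioned either on a literal or on an arbitrary predicate of one other register. The output is the first register.

For fixed $r\ge2$, this model is polynomially equivalent to general branching programs. In one direction, $r$ registers of width $w$ have $w^r$ joint states. In the other, make the branching program oblivious and consider a layer $k\mapsto\sigma(k,g(x))$. Keep $2k$ in one register and add $g(x)$ to it. Clear a second register and raise it to $2\sigma(k,g(x))$ by steps conditioned on the first. Then exchange the roles of the registers.

For polynomial $r$, the model is equivalent to circuits. A program is simulated by a circuit of polynomial size, and each binary gate of a circuit takes one register and at most two steps.

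**Theorem A.1.** *There is an absolute constant $C$ such that the following hold.*

1. *Suppose a hierarchy yields $\gamma$-CMA with $U$ unlucky sizes, where $\gamma\le(\beta/(rT))^C$ and $\beta\le1$. For every labeling and all but at most $U/\gamma^2$ sizes, every $(\beta^2/4)$-loss-optimal predictor is $\beta$-MC on all groups computed by $r$-register programs of length and width at most $T$.*
2. *Let $N=\lceil3/\gamma\rceil$. The $r$-register programs on the states $0,\dots,N$, ordered by length and predicting their final states divided by $N$, yield $\gamma$-CMA with $r(N+1)N^2$ unlucky sizes.*

*Proof.* (1) We adapt the steps of Section 3.

*Moves.* A warp now applies a nondecreasing $6$-Lipschitz map to each coordinate. A mix changes one coordinate $v_i$. In place of a literal it may use $\chi(v_j)$, where $j\ne i$ and $\chi:[0,1]\to[0,1]$ is $(2/a)$-Lipschitz.

For the new mix, the function $c$ in Lemma 3.1 is $\frac a{1-ta}(\chi(v_j)-v_i)$ in coordinate $i$ and zero elsewhere. It is $5$-Lipschitz and bounded by $1$, so (a)–(c) hold, with an inner product in (b). For a warp, sum the one-dimensional bounds over the coordinates. Thus Lemma 3.1 holds with its last two terms multiplied by $r$, and Lemma 3.2 holds with error $O(r\delta)$.

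*Simulation.* Simulate each step as in Lemma 3.3. For a predicate, let $\chi$ equal the required bit within $\tau$ of each point $k/N$. On every idle coordinate, let the warp equal $k/N$ within $2\tau$ of $k/N$. Linear interpolation meets the Lipschitz bounds in both cases.

Call $x$ good if every coordinate of every error is at most $\tau$ in absolute value. At a good point, the two-sided bound of Lemma 3.3 holds in each coordinate as long as only literals are used. Once every coordinate is within $\tau$ of a state, the execution follows all further steps to within $\tau$.

*Loss reduction.* Suppose $h,\omega,i,j$ witness a violation larger than $\beta$, with the sign of $\omega$ chosen to make it positive. Replacing $f_i$ by $\mathrm{clip}(f_i+\beta h\,\omega(f_i,f_j))$ lowers the loss by at least $\beta^2$.

Let $B=\lceil C_1r^2/\beta^2\rceil$ for a large constant $C_1$. Let $w=\max(T,B)$ and $N=(B+1)w-1$, and divide each register into blocks of $w$ states. The program has three stages.

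- On register $l$, apply $k\mapsto w\lfloor\max(k-\theta_l,0)/w\rfloor$ for a shift $\theta_l\in\{0,\dots,w-1\}$. For each $x$, at most one shift separates $\lfloor Nf_l(x)\rfloor$ from $\lceil Nf_l(x)\rceil$. Choose a shift that does so with probability at most $1/w$.
- Run the program for $h$ on the offsets, with the registers renamed so that register $j$ ends at offset $h(x)$.
- For each block $b$, conditioned on register $j$ being in state $bw+1$, apply to register $i$ the nondecreasing map
$$k\mapsto\big\lfloor N\,\mathrm{clip}\big(k/N+\beta\,\omega(k/N,b/B)\big)\big\rfloor.$$

Outside a set of measure $r/w+576N^2E$, every coordinate of the result is within $O(1/B)$ of the corrected predictor. The additional loss is therefore $O(r^2/B+rN^2E)$.

Both $N$ and the number $m$ of moves are polynomial in $rT/\beta$, and $E=O(mr\delta)$. For large $C_1$ and $C$, the additional loss is at most $\beta^2/4$. Losses lie in $[0,r]$, so the proof of Theorem 1.5 excludes at most $4rmMU/\beta^2\le U/\gamma^2$ sizes.

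(2) A violation of multiaccuracy is repaired by one step, as in Lemma 4.2. For a violation of calibration, split the residual $y_i-f_i$ according to the pair of states of registers $i$ and $j$. The terms of one sign have total absolute value more than $\gamma/2$. Move register $i$ in that direction on those pairs, using one step for each state of register $j$.

In both cases, at most $N+1$ steps lower the loss by more than $2/N^2$. So if an $N^{-2}$-loss-optimal predictor of length at most $n$ is not $\gamma$-CMA, then $\mathrm{OPT}_n-\mathrm{OPT}_{n+N+1}>N^{-2}$. This holds for at most $r(N+1)N^2$ values of $n$. ∎

Using these two statements in the proof of Theorem 4.3 gives the same characterization, with $r$-register programs in place of monotone programs, for any $r\le\mathrm{poly}(d)$.

## Appendix B: Generalization to Other Proper Losses

Let $\psi\in C^3[0,1]$ satisfy $\psi''>0$ and $0\le\psi'\le1$. A model outputs a score $z\in[0,1]$, predicts the probability $\psi'(z)$, and incurs the loss $\psi(z)-yz$. This is the dual form of a proper loss used in Appendix B of BGHKN. Up to scaling and a term independent of $z$, cross-entropy with logits in $[-A,A]$ is the case
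$$\psi(z)=\frac1{2A}\ln\big(1+e^{A(2z-1)}\big).$$

We consider labelings within the range of the model, so that $\mathbb E[y\mid x]=\psi'(p(x))$ for some $p:\mathcal X\to[0,1]$. The residual in (1) becomes $y-\psi'(f(x))$. The excess loss is $L_p(f)=\mathbb E\,D(p,f)$, where
$$D(q,z)=\psi(z)-\psi(q)-\psi'(q)(z-q).$$

**Theorem B.1.** *Theorems 1.3, 1.5, 3.6 and 5.1 hold in this setting, with constants depending on $\psi$ and with the tolerance $\beta^2/4$ replaced by $c_\psi\beta^2$ for some $c_\psi>0$.*

*Proof.* Let constants depend on $\psi$. The proofs use four facts about the loss.

First, $D(q,z)=\Theta((q-z)^2)$, and $D$ is bounded and Lipschitz. So excess loss and squared distance are interchangeable in the error bounds.

Second, $\partial_qD(q,z)=\psi''(q)(q-z)=\psi'(q)-\psi'(z)+O(D(q,z))$, and $\partial_q^2D$ is bounded. Hence
$$D(q+\Delta,z)\le D(q,z)+(\psi'(q)-\psi'(z))\Delta+O\big(|\Delta|D(q,z)+\Delta^2\big).$$
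Property (b) in Lemma 3.1 gives $(\psi'(q)-\psi'(z))(c(x,q)-c(x,z))\le O(D(q,z))$. Taking $\Delta=c(x,q)/M$ and using (c), we obtain
$$L_{p_{i+1}}(u)\le\big(1+K/M\big)L_{p_i}(u)+O\Big(\frac{\gamma'}{M-i}+\frac1{M^2}\Big)$$
for a constant $K$. This replaces Lemma 3.1, and Lemma 3.2 follows.

Third, if $\psi'(q)=\kappa\psi'(q_1)+(1-\kappa)\psi'(q_2)$, then $D(q,z)$ equals $\kappa D(q_1,z)+(1-\kappa)D(q_2,z)$ up to a term independent of $z$. The residual decomposes with the same coefficients. This gives Lemma 3.5, with $\kappa_i=\frac12(1+K/M)^{-i}$.

Fourth, extend $\psi$ to a convex function on $\mathbb R$ with bounded second derivative. Since $q\in[0,1]$, clipping does not increase $D(q,\cdot)$, and so
$$D\big(q,\mathrm{clip}(z+\Delta)\big)\le D(q,z)-(\psi'(q)-\psi'(z))\Delta+O(\Delta^2).$$
A step whose size is a small constant times $\beta$ therefore lowers the loss by $\Omega(\beta^2)$. This replaces (3), and Lemma 3.4 follows with $B$ a large constant times $\beta^{-2}$.

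Lemma 3.3 and the constructions of the programs do not involve the loss, so the remaining arguments are unchanged. ∎
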